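# THE COST OF PRUDENCE IN CONSERVATIVE LANGUAGE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapur and Bilardi showed that a family of recursive languages that is conservatively learnable from positive data also has a conservative learner that is prudent. The worst-case cost of this transformation is studied, as measured by ordinal bounds on mind changes. A finite bound $k\ge1$ becomes exactly $\omega\cdot k$, and an infinite recursive bound $\alpha$ becomes exactly $\omega\cdot\alpha+\omega$. For indexed families, the exact values are $\omega\cdot(k-1)$ for finite $k\ge2$ and $\omega\cdot\alpha+\omega$ for infinite $\alpha$, while one mind change becomes at most six. The lower bounds hold for families of finite languages. There is no cost if all the languages are infinite, or if the given learner is consistent and responsive. It is also shown that consistency and responsiveness, imposed together, can leave conservative learners with no ordinal bound on a family that is learnable without mind changes.

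## 1 Introduction

In the model of Gold (1967), a learner reads the strings of an unknown language and must eventually settle on a description of it. Angluin (1980) introduced *conservative* learners, which abandon a guess only when the data contradict it. Such a learner cannot afford to guess a proper superset of its target. A *prudent* learner (Osherson, Stob & Weinstein, 1986) guesses only languages that it is able to learn. Fulk (1990) proved that prudence is no restriction in Gold's model. Kapur & Bilardi (1990) proved the same for conservative learners that output decision procedures, and showed that consistency and responsiveness can be required as well.

These results concern which families are learnable. We ask whether the theorem of Kapur and Bilardi can be strengthened so that the new learner is as efficient as the old one. Efficiency is measured by mind changes, counted with ordinals as proposed by Freivalds & Smith (1993) and developed for languages by Ambainis, Jain & Sharma (1999). Definitions are given in Section 2.

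The closest earlier work is the following. Lange & Zeugmann (1993) showed that a conservative learner for an indexed family may have to guess languages outside the family. This answers in the negative the question on exactness left open by Kapur and Bilardi. Lange & Zeugmann (1995) and Kinber & Stephan (1995) obtained trade-offs between mind changes and monotonicity constraints. Kinber & Stephan (1995) and Lange & Zeugmann (1996) related conservative learners to set-driven ones, whose guess depends only on the set of data. We know of no earlier result that determines how a mind change bound grows when a conservative learner is made prudent.

In Section 3, we prove the lower bounds. The main example forces a conservative learner to guess many finite languages outside the family. A learner that is not prudent can stop using each of them once it has served its purpose. A prudent learner must remain able to learn them all, and can be led through long chains of them. As a result, $k$ mind changes become $\omega\cdot k$. On the same family, prudence without conservativeness costs nothing.

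In Section 4, we give a new construction of prudent conservative learners that matches this lower bound. The construction preserves the original bound if the family has no finite language, or if the original learner is consistent and responsive. These are also the two situations in which Kapur and Bilardi could remove the delay parameter from their least upper bound functions (their Corollary 1).

In Section 5, we show that for indexed families and finite $k\ge2$ the exact cost is $\omega\cdot(k-1)$. For indexed families and $k=1$ we prove that the cost is finite, but do not find its exact value.

## 2 Background

Strings are identified with positive integers, $[1,n]=\{1,\dots,n\}$, and $\subset$ denotes proper inclusion. $W_I$ is the language accepted by the Turing machine $M_I$. The index $I$ is *total* if $M_I$ halts on all inputs and $W_I\ne\emptyset$. A *family* is any collection of non-empty recursive languages. It is *indexed* if it consists of the languages named by a recursively enumerable (r.e.) set of total indices. $\Delta_F$ is the collection of non-empty finite subsets of members of $F$. It is r.e. when $F$ is indexed.

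The *content* of a sequence is the set of its entries. A non-empty finite sequence is *over* $E$ if its content is a subset of $E$. A *text* for $L$ is an infinite sequence with content $L$.

An *inductive inference machine (IIM)* $M$ reads one string at each stage. If it completes the stage, it outputs either a total index (a guess) or $0$ (no guess). It *learns* $L$ if, on each text for $L$, it completes every stage, makes a guess, and its guesses stabilize to one index for $L$. It learns a family if it learns each member. LEARN$(M)$ and GUESS$(M)$ are the families of languages that $M$ learns and that it guesses on some input, respectively. The machine is

- *conservative* if a guess that contains the data of the next stage is repeated at that stage;
- *consistent* if each guess contains the data read so far;
- *responsive* if it makes a guess on every sequence whose content is in $\Delta_{\mathrm{GUESS}(M)}$;
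- *prudent* if GUESS$(M)$ = LEARN$(M)$.

The following is part of Theorem 6 of Kapur & Bilardi (1990).

**Theorem 1.** (Kapur & Bilardi (1990)) A family that is learned by a conservative IIM is learned by an IIM that is conservative, prudent, consistent and responsive.

A *mind change* is a guess that differs from the most recent earlier guess.

**Definition 1.** Let $\alpha$ be a recursive ordinal. An IIM $M$ has *bound $\alpha$ on $F$* if there is a partial recursive function $c$, called a *counter*, with the following properties.

1. Its values lie in a recursive well-ordering of type $\alpha+1$, whose elements we identify with the ordinals $\le\alpha$.
2. It is defined on every sequence on which $M$ completes its stages.
3. If the content of $\sigma x$ is in $\Delta_F$, then $c(\sigma x)\le c(\sigma)$, with strict inequality if $M$ changes its mind on reading $x$.

A finite bound $k$ means that there are at most $k$ mind changes on any text for a member of $F$. With bound $\omega$, the learner must announce at its first mind change how many more it may need. With bound $\omega\cdot k$, it may make $k$ such announcements.

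For $\alpha\ge1$, let $\alpha^*$ be the order type of $\{\mu:1\le\mu\le\alpha\}$. Thus
$$\omega\cdot\alpha^*=\begin{cases}\omega\cdot\alpha&\text{if $\alpha$ is finite,}\\ \omega\cdot\alpha+\omega&\text{if $\alpha$ is infinite.}\end{cases}$$

## 3 Lower Bounds for Conservative Learning

Let $N_1,N_2,\dots$ enumerate the partial recursive functions on finite sequences. Every IIM appears in this list. Partition the strings effectively into infinitely many infinite *columns*, and use column $e$ against $N_e$. Both constructions below use a device of Angluin (1980): if a conservative learner guesses too much, a language lying between the data and the guess is put into the family.

We first show that Theorem 1, taken as a whole, has no version with ordinal bounds.

**Theorem 2.** There is an indexed family $F$ of finite languages such that a prudent, conservative and consistent IIM learns $F$ with bound $0$, while no conservative, consistent and responsive IIM that learns $F$ has an ordinal bound on $F$.

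**Proof.** Split column $e$ into strings $x_1,x_2,\dots$ and $z_1,z_2,\dots$, and let $X_n=\{x_1,\dots,x_n\}$. For $n=1,3,5,\dots$ in turn, do the following. Put $X_n\cup\{z_n\}$ into $F$. Wait until $N_e(x_1,\dots,x_n)$ yields some $J\neq0$ and $M_J$ halts on $x_{n+1}$ and $x_{n+2}$. If both are accepted, put $X_{n+1}$ into $F$ and stop work on this column.

This enumerates a family of finite sets, none of which contains another. The first learner guesses its data once they have appeared in the enumeration, and otherwise outputs $0$.

Suppose that $N_e$ is conservative, consistent and responsive, and learns $F$. Each wait in column $e$ ends, because $X_n\in\Delta_F$. If the work stopped at $n$, then $W_J\supseteq X_{n+2}$, and $N_e$ would keep the wrong guess $J$ on a text for $X_{n+1}\in F$. So the work never stops. For every odd $n$, the guess on $x_1,\dots,x_n$ then omits a string that the guess on $x_1,\dots,x_{n+2}$ contains. Every $X_n$ is in $\Delta_F$, so a counter would decrease infinitely often. □

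We now turn to prudence.

**Theorem 3.** For each recursive ordinal $\alpha\ge1$, there are an indexed family $G$ of finite languages and a subfamily $F\subseteq G$ such that:

(a) a conservative and consistent IIM learns $G$, and has bound $\alpha$ on $F$ and bound $1+\alpha$ on $G$;

(b) a prudent IIM $P$ with LEARN$(P)=G$ has the same two bounds;

(c) no prudent conservative IIM that learns $F$ has a bound smaller than $\omega\cdot\alpha^*$ on $F$.

**Proof.** We first arrange a collection of finite sets in a suitable order, then define the families, and then verify the three statements.

*The order.* A *node* is a non-empty, strictly decreasing sequence of ordinals below $\omega\cdot\alpha^*$. If the last entry of a node $\nu$ is $\omega\cdot\beta+n$ with $n$ finite, its *height* is $h(\nu)=\beta$. Note that $1+h(\nu)\le\alpha$. Extending a node cannot increase its height. A node has only finitely many extensions of the same height, and these can be computed.

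Scan all nodes effectively. On reaching $\nu$, list those among $\nu$ and its extensions of the same height that are not yet listed, longest first. In the resulting list $\nu_1,\nu_2,\dots$, each node comes after all its proper extensions of the same height.

Let each column consist of one string for each node, together with *tags* $z_1,z_2,\dots$. Within a column, let $A(\nu)$ be the set of strings for the non-empty prefixes of $\nu$, and write $A_i=A(\nu_i)$. Since $A_i\subset A_j$ exactly when $\nu_j$ properly extends $\nu_i$,
$$i<j\ \text{ and }\ A_i\subset A_j\quad\text{imply}\quad h(\nu_j)<h(\nu_i).\tag{1}$$

*The families.* In column $e$ we run a process that goes through phases $1,2,\dots$. Suppose that it is in phase $i$ at step $s$, and that indices $J_1,\dots,J_{i-1}$ have been recorded.

- If, for some $j<i$, the machine $M_{J_j}$ accepts within $s$ steps a string $x\le s$ outside $A_j$, then phase $i$ ends and the process halts. For the least such $j$, the set $A_j$ is *reinstated*.
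- Otherwise, look for a sequence $\sigma$ over $A_i$ of length at most $s$ such that $N_e(\sigma)$ yields some $J\ne0$ within $s$ steps, and $M_J$ accepts each member of $A_i$ within $s$ steps. If there is one, take the first, record $J_i=J$, end phase $i$, and begin phase $i+1$.

For each phase $i$ that begins, let $B_i=A_i\cup\{z_s\}$ if the phase ends at step $s$, and let $B_i=A_i$ if it never ends. A total index for $B_i$ can be computed when the phase begins, since $z_s\in B_i$ is decided by running the process for $s$ steps.

The family $G$ consists of all the sets $B_i$ and all the reinstated sets, from all columns. It is indexed. The family $F$ is obtained from $G$ by deleting the sets $B_i$ of those columns whose process halts.

*Proof of (a).* At stage $s$, if the data $D$ lie in one column, run the process of that column for $s$ steps. Consider three situations.

- (A) The process has not halted, it is in phase $i$, and $D=A_i$.
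- (B) The process has halted and $D$ is the reinstated set.
- (C) Some phase $i$ has ended and $D=B_i$.

The learner repeats its previous output if that is a guess for $D$. Otherwise it guesses $D$ in these three situations, and outputs $0$ in all others. It is conservative and consistent, and it learns $G$.

On any input, its distinct guesses form an increasing chain of sets. Those made in situation (A) come first and belong to increasing phases, so their heights strictly decrease by (1). They are followed by at most one guess in situation (B), and then by at most one in situation (C), since different sets $B_i$ have different tags.

Set the counter to $2+h(\nu_i)$, $1$ and $0$ in situations (A), (B) and (C), respectively. Start it at $1+\alpha$, and leave it unchanged at other stages. This gives bound $1+\alpha$ on $G$. If a process halts, no tag of its column occurs in a member of $F$. So (B) and (C) cannot both occur on data in $\Delta_F$, and the values $1+h(\nu_i)$, $0$ and $0$ give bound $\alpha$ on $F$.

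*Proof of (b).* Let $P$ output a fixed index for $B_i$ in situations (A) and (C), a fixed index for the reinstated set in situation (B), and $0$ otherwise. Then GUESS$(P)$ = LEARN$(P)=G$. The two counters just defined also serve for $P$.

*Proof of (c).* Let $N_e$ be a prudent conservative IIM that learns $F$, and consider column $e$.

The process does not halt. Otherwise some $A_j\in F$ is reinstated, and $N_e$ guesses $W_{J_j}\supset A_j$ on a sequence over $A_j$. Being conservative, it then fails to learn $A_j$.

Every phase ends. Otherwise $A_i=B_i\in F$ for the last phase $i$. Then $N_e$ guesses $A_i$ on some sequence over $A_i$, and this ends the phase.

It follows that $W_{J_i}=A_i$ for every $i$. By prudence, $N_e$ learns $A(\nu)$ for every node $\nu$. Each of these sets is in $\Delta_F$, because $A_i\subset B_i\in F$.

Suppose that $N_e$ has bound $\delta<\omega\cdot\alpha^*$ on $F$, with counter $c$. Since $\omega\cdot\alpha^*$ is a limit ordinal, $\eta_1=(\delta+1)$ is a node. Choose $\sigma_1$ over $A(\eta_1)$ on which $N_e$ guesses $A(\eta_1)$. Then $c(\sigma_1)$ is smaller than the last entry of $\eta_1$.

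Given $\eta_r$ and $\sigma_r$ with these properties, append $c(\sigma_r)$ to $\eta_r$ to obtain a node $\eta_{r+1}$. As $N_e$ learns $A(\eta_{r+1})\supset A(\eta_r)$, it guesses $A(\eta_{r+1})$ on some extension $\sigma_{r+1}$ of $\sigma_r$ over that set. This takes a mind change, so $c(\sigma_{r+1})<c(\sigma_r)$, and the construction can be repeated. We obtain an infinite decreasing sequence of ordinals, which is impossible. □

The proof of (c) uses neither the totality of the indices nor the computability of the counter. The lower bound therefore also holds for learners that output arbitrary r.e. indices and have non-effective counters.

## 4 Construction of Prudent Conservative Learners

In this section we match Theorem 3. Fix a conservative IIM $M$ that learns $F$ with bound $\alpha$. For a sequence $\tau$, let $H_\tau$ be the language most recently guessed by $M$ on $\tau$, and let $c(\tau)$ be the counter value. If there has been no guess, put $H_\tau=\emptyset$ and $c(\tau)=\infty$, a value above all ordinals. For $L\in F$ and $\tau$ over $L$, we have:

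**(P1)** If $H_\tau\ne L$, then $\tau$ has an extension $\tau'$ over $L$ with $H_{\tau'}=L$ and $c(\tau')<c(\tau)$.

**(P2)** If $L\subseteq H_\tau$, then $H_\tau=L$.

For (P1), extend $\tau$ to a text for $L$ and take any sufficiently long prefix. Property (P2) follows from conservativeness.

Unless otherwise stated, we make $H_\tau$ and $c(\tau)$ computable for all $\tau$ by the usual delay. That is, we use the longest prefix of $\tau$ that $M$ and its counter process within $|\tau|$ steps. Along a text for a member of $F$ these prefixes grow without bound, so (P1) and (P2) remain true.

The new learner will consult the sequences over its data on which the counter is lowest. These play the role of the locking sequences of Blum & Blum (1975). It follows their guess for as long as no conflict appears. Cutting off a guess in this manner is a known technique (see Kinber & Stephan (1995) and Kötzing & Palenta (2014)). Here the counter determines where to cut.

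For a non-empty finite set $E$ and $n\ge\max E$, let $S_n(E)$ be the finite set of sequences $\tau$ over $E$ with at most $n$ repetitions, that is, with $|\tau|-|\mathit{content}(\tau)|\le n$. Let $\rho_n(E)$ be the least value of $c$ on $S_n(E)$. A sequence attaining it is a *minimizer* for $(E,n)$. We shall repeatedly use the following fact.

**(P3)** If $E\subseteq E'$ and $n\le n'$, then $\rho_{n'}(E')\le\rho_n(E)$. If equality holds, every minimizer for $(E,n)$ is a minimizer for $(E',n')$.

**Definition 2.** $E$ is *$n$-stable* if $H_\tau\cap[1,n]=E$ for every minimizer $\tau$ for $(E,n)$. When $n=\max E$, we omit $n$ and speak of $\rho(E)$, of minimizers for $E$, and of *stable* sets.

A *cover* of a non-empty finite set $D$ is a stable set $E\supseteq D$ with $\rho(E)=\rho(D)$. If $D$ has a cover, it is *covered*, $C(D)$ is the union of its covers, and $n(D)=\max D$.

If $D$ is not covered but is $n$-stable for some $n\ge\max D$, it is *late*, and $n(D)$ is the least such $n$.

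In both cases the *level* of $D$ is $\lambda(D)=\rho_{n(D)}(D)$. It is an ordinal $\le\alpha$.

For $L\in F$, let $c_L$ be the least value of $c$ on all sequences over $L$. By (P1), every $\tau$ over $L$ that attains it has $H_\tau=L$.

**Lemma 1.**

(a) It is decidable whether $D$ is covered. If it is, a total index for $C(D)$ can be computed, and $C(D)\subseteq H_\tau$ for each minimizer $\tau$ for $D$.

(b) If $D$ is covered and $D'$ is finite with $D\subseteq D'\subseteq C(D)$, then $D'$ is covered and $C(D')=C(D)$.

(c) If $D\subseteq L\in F$ and $\rho(D)=c_L$, then $D$ is covered and $C(D)=L$.

(d) Each infinite $L\in F$ equals $C(D)$ for some covered $D$. Each finite $L\in F$ is either late, or covered with $C(L)=L$.

**Proof.** (a) Let $\tau$ be a minimizer for $D$. By (P3), it is a minimizer for each cover $E$, so $E=H_\tau\cap[1,\max E]$. Thus the covers are initial segments of $H_\tau$, and they form a chain.

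Let $E'$ be an initial segment of $H_\tau$ with $D\subseteq E'\subseteq E$, where $E$ is a cover. By (P3), $\rho(E')=\rho(E)$, and each minimizer for $E'$ is one for $E$. Hence $E'$ is stable, and is a cover.

Consequently, $D$ is covered if and only if $H_\tau\cap[1,\max D]$ is a cover of $D$. Also, $x\in C(D)$ if and only if $x\in H_\tau$ and $H_\tau\cap[1,\max(D\cup\{x\})]$ is a cover of $D$. Both conditions are decidable.

(b) Some cover of $D$ contains $D'$, so $\rho(D')=\rho(D)$. The covers of $D'$ are therefore the covers of $D$ that contain $D'$. Since the covers of $D$ form a chain, the two unions agree.

(c) Each finite initial segment $E$ of $L$ that contains $D$ has $\rho(E)=c_L$. Its minimizers have $H_\tau=L$, so it is a cover. Thus $L\subseteq C(D)$, and (a) gives the reverse inclusion.

(d) Choose $\tau$ over $L$ with $c(\tau)=c_L$. If $L$ is infinite, apply (c) to the content of $\tau$ together with a member of $L$ larger than $|\tau|$. If $L$ is finite, it is $n$-stable for every $n\ge\max(|\tau|,\max L)$, so it is late or covered. In the second case, (a) and (P2) give $C(L)=L$. □

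The next lemma says when the level must fall as the data grow.

**Lemma 2.** Let $D$ be covered or late, and let $D'\supset D$ be finite.

(a) Suppose that $D'$ is covered or late and $n(D)\le n(D')$. Then $\lambda(D')\le\lambda(D)$. If equality holds, then $D'$ is covered. If equality holds and $D$ is covered, then $D'\subseteq C(D)$.

(b) If $\lambda(D)=0$ and $D'\subseteq L\in F$, then $D'$ is covered and $C(D')=L$.

**Proof.** Let $\tau$ be a minimizer for $(D,n(D))$. We first observe that
$$D'\subseteq H_\tau\quad\text{implies}\quad n(D)\le\max D'.\tag{2}$$
For covered $D$ this is immediate. For late $D$ we have $H_\tau\cap[1,n(D)]=D$, so the members of $D'-D$ exceed $n(D)$.

(a) The inequality is (P3). Assume equality, so that $\tau$ is a minimizer for $(D',n(D'))$. If $D'$ were late, then $D'\subseteq H_\tau$, and (2) would give
$$\lambda(D)\ge\rho(D')\ge\lambda(D').$$
These values would all be equal, so every minimizer for $D'$ would be one for $(D',n(D'))$. Then $D'$ would be stable, and hence a cover of itself, contrary to its being late. So $D'$ is covered. If $D$ is covered too, then $\rho(D)=\rho(D')$, and any cover of $D'$ is a cover of $D$.

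(b) Here $c(\tau)=0$, so $c_L=0$ and $H_\tau=L$. By (2) and (P3), $\rho(D')=0$. Now apply Lemma 1(c). □

We specify learners by *rules*. A rule is a computable function $f(D,s)$ whose value is $0$ or a total index of a language containing $D$. In the latter case, the rule *proposes* that language at $(D,s)$.

At stage $s$, with data $D$, the IIM $N_f$ repeats its previous output if that is a guess containing $D$. Otherwise it outputs $f(D,s)$, and if this value is non-zero we call it a *new guess at $D$*. This IIM is conservative and consistent, and each of its mind changes is a new guess. If it makes a new guess at $D$ and a later one at $D'$, then $D\subset D'$, and $D'$ is not contained in the language guessed at $D$.

The following lemma is essentially part (c) of the proof of Theorem 3 of Kapur & Bilardi (1990).

**Lemma 3.** Let $R$ be the family of languages proposed by $f$. Suppose that:

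(i) if $K$ is proposed at $(D,s)$, then no $K'\in R$ satisfies $D\subseteq K'\subset K$;

(ii) for each $K\in R$ there are a finite $T\subseteq K$ and an $s_0$ such that $K$ is proposed at $(D,s)$ whenever $T\subseteq D\subseteq K$ and $s\ge s_0$.

Then $N_f$ is prudent and learns $R$.

**Proof.** On a text for $K\in R$, consider a stage from which (ii) applies. At this stage $N_f$ outputs a guess, which was proposed at some subset of $K$. If the guessed language contains $K$, it equals $K$ by (i) and is kept forever. Otherwise it is eventually contradicted and replaced by $K$. Thus GUESS$(N_f)\subseteq R\subseteq$ LEARN$(N_f)$. □

It is enough in this lemma that $f$ be defined whenever $D\in\Delta_R$. We can now treat the cases in which prudence is free.

**Theorem 4.** Let a conservative IIM $M$ learn $F$ with bound $\alpha$. If every member of $F$ is infinite, or if $M$ is consistent and responsive, then a prudent, conservative and consistent IIM learns $F$ with bound $\alpha$.

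**Proof.** Let $f$ propose $C(D)$ when $D$ is covered, and nothing otherwise. Condition (ii) follows from Lemma 1(b). For (i), let $D$ and $D_0$ be covered. By Lemma 1(b),
$$D\subseteq C(D_0)\subseteq C(D)\quad\text{implies}\quad C(D_0)=C(D\cup D_0)=C(D).\tag{3}$$
So $N_f$ is prudent. By Lemma 2(a), the levels of the sets at which it makes new guesses strictly decrease. The latest such level, with initial value $\alpha$, is therefore a counter. If all members of $F$ are infinite, Lemma 1(d) completes the proof.

If $M$ is consistent and responsive, use $H_\tau$ and $c(\tau)$ without the delay, and restrict all the definitions to sets in the r.e. collection $\Delta_{\mathrm{GUESS}(M)}$. The required computations halt on these sets, which include all non-empty finite subsets of each $H_\tau$ and of each member of $F$. The preceding arguments thus apply, with $f$ undefined on other sets.

It remains to show that each finite $L\in F$ is covered. Let $\tau$ be a minimizer for $L$. Append to it, once each, the members of $L$ that it omits, and call the result $\tau'$. Then $\tau'\in S_{\max L}(L)$. Responsiveness and consistency give $L\subseteq H_{\tau'}$, so $H_{\tau'}=L$ by (P2). If $H_\tau\ne L$, then $c(\tau')<c(\tau)$, contrary to the choice of $\tau$. Hence $L$ is stable, and so covered. □

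In general the late sets must be guessed too, and the levels of successive guesses may then rise. The following lemma still provides a counter.

**Lemma 4.** Let $j$ and $b$ be non-negative integers with $j<\alpha$, and let $\gamma$ be the order type of $\{\mu:j<\mu\le\alpha\}$. Suppose that each new guess of $N_f$ is effectively assigned a level $\mu\le\alpha$ and a non-negative integer *allowance*. Suppose also that, on inputs with content in $\Delta_F$:

(i) a new guess of level $\mu$ and allowance $a$ is followed by at most $a$ new guesses of level $\ge\mu$;

(ii) a new guess of level $\le j$ is followed by at most $b$ new guesses.

Then $N_f$ has bound $\omega\cdot\gamma$ on $F$.

**Proof.** Start the counter at $\omega\cdot\gamma$. Suppose that the lowest level so far is $j+1+\beta$. Let $a$ be the allowance of the first new guess of that level, and let $r$ be the number of new guesses made after it. Set the counter to
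$$\omega\cdot\beta+(b+1+a-r).$$
Once a level $\le j$ has occurred, set it instead to $b-r$, where $r$ is the number of new guesses made after the first such occurrence.

On inputs with content in $\Delta_F$, we have $r\le a$ in the first case and $r\le b$ in the second. So on these inputs the counter strictly decreases at each new guess, and is otherwise unchanged. On other inputs, replace a negative integer in these expressions by $0$. □

**Theorem 5.** If a conservative IIM learns $F$ with bound $\alpha\ge1$, then a prudent, conservative and consistent IIM learns $F$ with bound $\omega\cdot\alpha^*$.

**Proof.** At $(D,s)$, let $f$ propose $C(D)$ if $D$ is covered, propose $D$ if $D$ is late and $n(D)\le s$, and propose nothing otherwise.

Condition (ii) of Lemma 3 holds by Lemma 1(b) for the languages $C(D)$, and with $T=D$ for a late set $D$. Condition (i) is trivial when $D$ itself is proposed. When $C(D)$ is proposed, it follows from (3) and from the fact that, by Lemma 1(b), no late set lies between $D$ and $C(D)$. So $N_f$ is prudent, and it learns $F$ by Lemma 1(d).

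Give a new guess at $D$ the level $\lambda(D)$ and the allowance $n(D)$. Consider the later new guesses at sets $D'$ with $\lambda(D')\ge\lambda(D)$.

- The sets with $n(D')<n(D)$ form a chain of non-empty subsets of $[1,n(D)-1]$. There are at most $n(D)-1$ of them.
- By Lemma 2(a), the sets with $n(D')\ge n(D)$ are covered and have level $\lambda(D)$. There is at most one of them. Indeed, two such sets $D'\subset D''$ would satisfy $D''\subseteq C(D')$ by the same lemma, and no new guess would be made at $D''$.

This verifies condition (i) of Lemma 4. Suppose now that the input is over some $L\in F$ and that a new guess has level $0$. By Lemma 2(b), the next new guess, if there is one, is $L$, and so it is the last. Lemma 4 applies with $j=0$ and $b=1$. □

The case $\alpha=0$ needs no new argument. The prudent learner in the proof of Theorem 4 of Kapur & Bilardi (1990) guesses only languages that $M$ guesses on some sequence over the data. If $M$ has bound $0$ on $F$, all such guesses are correct on texts for members of $F$, so the bound is preserved.

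## 5 Prudence Costs Less for Indexed Families

For an indexed family with finite bound $k\ge2$, Theorem 3 gives only the lower bound $\omega\cdot(k-1)$. We now show that this is the true value.

When $\Delta_F$ is r.e., a learner can sometimes discover that a finite set it has guessed is not in $F$. The index that it used can be designed to accept one extra string in that event. Prudence then requires it to learn only the enlarged set. This is a form of the *poisoning* of guesses described by Kötzing & Palenta (2014).

**Theorem 6.** Suppose that $\Delta_F$ is r.e. and that a conservative IIM learns $F$ with finite bound $k\ge1$. Then a prudent, conservative and consistent IIM learns $F$ with bound $\omega\cdot(k-1)$ if $k\ge2$, and with bound $6$ if $k=1$.

**Proof.** Let $\Delta^s$ be the finite part of $\Delta_F$ enumerated in $s$ steps. We make one change in Definition 2. An uncovered set $D$ is now late if, for some $n\ge\max D$, it is $n$-stable and belongs to $\Delta^n$. Again $n(D)$ is the least such $n$. Lemmas 1 and 2 hold with the same proofs.

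A late set $D$ is *discarded at $s$* if

- $n(D)\le s$,
- some proper superset of $D$ is in $\Delta^s$, and
- some $\tau\in S_s(D)$ has $c(\tau)\le1$ and $D\not\subseteq H_\tau$.

This relation is decidable, and it persists as $s$ grows. A discarded set is not in $F$. For if $D\in F$, then (P1) extends $\tau$ to a sequence over $D$ with guess $D$ and counter value $0$. Applying (P1) again, with a member of $F$ that properly contains $D$, would give a value below $0$.

If $D$ is first discarded at $s$, let $y(D)=2^d3^s$, where $d$ is the canonical code of $D$. Note that $y(D)>n(D)\ge\max D$. Call $D\cup\{y(D)\}$ a *marked* set with *base* $D$. A marked set is determined by its maximum. Given a string, we can decide whether it is the maximum of a marked set, and if so find that set.

For late $D$, let $D^+=D\cup\{y(D)\}$ if $D$ is ever discarded, and let $D^+=D$ otherwise. A total index for $D^+$ can be computed from $D$.

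If $D$ is covered and $Z$ is marked, then
$$D\subseteq Z\subseteq C(D)\quad\text{implies}\quad\max Z=\max D.\tag{4}$$
Otherwise the base of $Z$, which is late, would lie between $D$ and $C(D)$, contrary to Lemma 1(b). Call $D$ *clear* if it is covered and no marked $Z$ satisfies $D\subseteq Z\subseteq C(D)$. By (4), this is decidable.

Define $f(D,s)$ by three mutually exclusive clauses, with value $0$ if none applies.

1. If $D$ is marked, propose $D$.
2. If $D$ is clear, propose $C(D)$.
3. If $D$ is late and unmarked, $n(D)\le s$, and $D$ is not discarded at $s$, propose $D^+$.

*Claim 1: $N_f$ is prudent and learns $F$.* The proposed languages are the marked sets, the languages $C(D)$ with $D$ clear, and the late sets that are never discarded. Condition (ii) of Lemma 3 holds with $T=K$ for the first and third kinds. It holds with $T=D$ for the second kind, since every finite set between a clear $D$ and $C(D)$ is clear.

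Condition (i) is trivial for clause 1. For clause 2, a proposed language between $D$ and $C(D)$ is neither marked nor late, so it equals $C(D)$ by (3). For clause 3, the condition could fail only if $D$ were eventually discarded and were itself a proposed language. But such a $D$ is unmarked, uncovered and discarded, so it is of none of the three kinds. (A finite language $C(D_0)$ is covered, by Lemma 1(b).)

It remains to check that every $L\in F$ is proposed. If $L$ is infinite, write $L=C(D)$, and choose a finite $D'$ with $D\subseteq D'\subseteq L$ and $\max D'>\max D$. Then $C(D')=L$, and $D'$ is clear by (4). If $L$ is finite and covered, then $C(L)=L$, so $L$ is marked or clear. Otherwise $L$ is late and is never discarded. Lemma 3 now gives the claim.

Associate a set $D$ with each new guess: the base of the data in clause 1, and the data themselves in clauses 2 and 3. Give the guess the level $\lambda(D)$ and the allowance $n(D)+2k+2$.

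*Claim 2: On any input, each of clauses 1 and 2 yields at most $k+1$ new guesses.* For clause 2, the levels strictly decrease by Lemma 2(a). For clause 1, let $Z\subset Z'$ be marked sets with bases $D$ and $D'$. Their maxima differ, so $Z\subseteq D'$. Hence $D\subset D'$ and $n(D)<y(D)\le n(D')$. Since $D'$ is late, Lemma 2(a) gives $\lambda(D')<\lambda(D)$.

*Claim 3: On an input with content in $\Delta_F$, a new guess of level at most $1$ is followed by at most two new guesses from clause 3.* Let the guess be made at stage $s$, with associated set $D$. Consider the sets $D'$ at which clause 3 yields later new guesses.

If $n(D')\ge n(D)$, then $\lambda(D')=0$ by Lemma 2(a). By Lemma 2(b), no proper superset of $D'$ in $\Delta_F$ is late. So there is at most one such $D'$.

Suppose that there are two sets $D'\subset D''$ with $n(D')$ and $n(D'')$ both smaller than $n(D)$. Then the guess at stage $s$ came from clause 3, because in clauses 1 and 2 the data already contain a string $\ge n(D)$. Hence $n(D)\le s$, so that $n(D')\le s$ and $D''\in\Delta^s$. Let $\tau$ be a minimizer for $(D,n(D))$. Then $\tau\in S_s(D')$, $c(\tau)\le1$, and
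$$H_\tau\cap[1,n(D)]=D\subset D'\subseteq[1,n(D)].$$
Thus $D'\not\subseteq H_\tau$, and $D'$ is discarded at $s$. Clause 3 cannot apply to it at a later stage. This contradiction proves the claim.

We can now apply Lemma 4. After a new guess with associated set $D$, a new guess from clause 3 at a set $D'$ with $\lambda(D')\ge\lambda(D)$ must have $n(D')<n(D)$, by Lemma 2(a). These sets form a chain in $[1,n(D)-1]$, so there are fewer than $n(D)$ of them. Together with Claim 2, this gives condition (i). Claims 2 and 3 give condition (ii) with $j=1$ and $b=2k+4$. For $k\ge2$, the resulting bound is $\omega\cdot(k-1)$.

For $k=1$, every level is at most $1$. The three clauses then yield at most $2$, $2$ and $3$ new guesses, so there are at most six mind changes. □

Theorems 5 and 6 give upper bounds. Theorem 3 gives lower bounds through $F$ for arbitrary families, and through $G$ for indexed ones, since a learner with a given bound on $G$ has that bound on $F$. As $1+\alpha=\alpha$ for infinite $\alpha$, we arrive at the following result.

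**Theorem 7.** Let $\alpha\ge1$ be a recursive ordinal. The table gives the least $\beta$ such that every family of the indicated kind that is conservatively learnable with bound $\alpha$ is prudently and conservatively learnable with bound $\beta$.

| | $\alpha=1$ | $\alpha=k$, with $2\le k<\omega$ | $\alpha\ge\omega$ |
|---|---|---|---|
| arbitrary families | $\omega$ | $\omega\cdot k$ | $\omega\cdot\alpha+\omega$ |
| indexed families | at most $6$ | $\omega\cdot(k-1)$ | $\omega\cdot\alpha+\omega$ |

In particular, two is the least number of mind changes for which prudence can rule out every finite bound on an indexed family.

Two questions remain open. The first is the exact value of the finite entry in the table. The second concerns Theorem 4, whose prudent learner need not be responsive. We do not know the cost of prudence when both the given learner and the new one are required to be consistent and responsive.
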